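\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\str}{\mathfrak{A}}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\FOo}{\mathsf{FO}[<]}
\newcommand{\INV}{\mathsf{INV}}
\newcommand{\ACz}{\mathsf{AC}^0}
\newcommand{\cens}{\mathsf{cens}}
\newcommand{\clq}{\mathsf{cl}_{\mathbf{CQ}}}
\newcommand{\clg}{\mathsf{cl}_{\mathbf{GA}}}
\newcommand{\att}{\rightsquigarrow}
\newcommand{\supplies}{\mathsf{supplies}}
\newcommand{\Supplier}{\mathsf{Supplier}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
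\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\title{Rewritability of Faithful Optimal Censors\\ in Description Logics Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which policies can be enforced optimally by query rewriting in indistinguishability-based controlled query evaluation. Censors are required to be \emph{faithful}, i.e., truthful on data that contain no secrets, and queries may have answer variables. We prove that the question is undecidable, already for denial policies over the empty TBox: no algorithm separates the policies having a first-order rewritable optimal censor from those having none in $\ACz$. When rewritings may use the order of the constants, the problem is $\Sigma^0_2$-complete. This follows from a universality theorem: with respect to solvability in $\ACz$ and in ordered first-order logic, optimal censoring captures all first-order search problems. In contrast, for $\dlliter$ TBoxes and constant-free denials with at most two atoms, we characterize the rewritable cases by a polynomial-time criterion.
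\end{abstract}

\section{Introduction}

In controlled query evaluation (CQE), a \emph{censor} filters the answers to user queries so that a declarative policy is respected~\cite{SiJR83,BiBo04,GKKZ15}. Suppose for instance that a company does not want to reveal that its supply network contains intermediaries. It can state this with the denial
\begin{equation}\label{eq:path}
\forall x,y,z.\ \supplies(x,y)\land\supplies(y,z)\rightarrow\bot .
\end{equation}
An \emph{indistinguishability-based} (IB) censor always behaves as it would on some data instance that satisfies the policy. It is \emph{optimal} if no other IB censor is more informative.

Cima, Lembo, Rosati and Savo~\cite{CLRS20} studied IB censors for the Description Logic (DL) $\dlliter$. They obtained an optimal censor by a sequential polynomial-time algorithm, whose choices depend on the names of the individuals. They also showed that reasoning over all optimal censors is coNP-complete. To reach first-order (FO) rewritability, and hence data complexity in $\ACz$, they replaced optimal censors by an approximation. Rewritability results are also known for skeptical semantics and their approximations~\cite{LeRS19,CLRS24,CLMRS24}, and for dynamic censors, whose rewritings depend on the earlier queries~\cite{BCL25}.

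These results do not say when optimality has to be given up. For many policies it does not: one can fix a priority among the predicates and resolve all conflicts by a rewriting. A system designer would like to recognize such policies, and to approximate only for the others. There is reason to expect that this can be done, since denials are not recursive, and FO-rewritability of ordinary query answering is decidable even for expressive DLs~\cite{BCLW14,FeKL19}.

In this paper we show that it cannot be done. We consider \emph{faithful} optimal IB censors, which do not alter answers when the data satisfy the policy. These are exactly the censors that select a maximal safe set of ground atoms (Section~\ref{sec:faithful}). A censor is rewritable if every conjunctive query, possibly with answer variables, has a rewriting that is correct on all ABoxes. Our results for such censors are the following.
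\begin{itemize}
\item \emph{Dichotomy} (Section~\ref{sec:symmetry}). For $\dlliter$ TBoxes and constant-free denials with at most two atoms, either some optimal censor is FO-rewritable using the order of the constants, or none is in non-uniform $\ACz$. Which case holds can be decided in polynomial time. Over the empty TBox, denial~\eqref{eq:path} falls in the second case.
\item \emph{Universality} (Section~\ref{sec:universal}). Every first-order search problem can be translated into a denial policy over the empty TBox, so that the policy has an optimal censor in $\ACz$ iff the search problem is solvable in $\ACz$. The same holds for FO logic with order.
\item \emph{Undecidability} (Section~\ref{sec:undecidable}). Over the empty TBox, no algorithm separates the policies that have an FO-rewritable optimal censor from those that have neither an optimal censor in $\ACz$ nor one that is independent of names. Rewritability with order is $\Sigma^0_2$-complete. Thus every recursively enumerable sufficient condition for it misses some rewritable policy.
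\end{itemize}

The closest earlier result in CQE is by Cuenca Grau et al.~\cite{GKKZ15}: it is undecidable whether a given Datalog ontology, dataset and policy admit a finite optimal view. That result concerns one dataset and uses recursion. Here the ontology is empty, an optimal censor always exists, and the question is whether one can be defined uniformly. Our problem is closer in spirit to constant-time solvability of local labelling problems, shown undecidable by Naor and Stockmeyer~\cite{NaSt95}. The main difficulty is that a policy imposes no hard constraint on the censor, which can resolve a conflict by hiding any of its atoms. We overcome this by arranging that every unintended choice requires breaking the symmetry of a long path. That this is beyond $\ACz$ is an auxiliary fact, which we derive by classical methods.

\section{Preliminaries}

We follow the setting of~\cite{CLRS20}. A $\dlliter$ TBox $\T$ is a finite set of inclusions and disjointness axioms between basic concepts ($A$, $\exists R$, $\exists R^-$) or between basic roles ($R$, $R^-$). A \emph{policy} $\pol$ is a finite set of denials $\forall\vec x.\,\phi(\vec x)\rightarrow\bot$, where $\phi$ is a non-empty conjunction of concept and role atoms. \emph{All policies in this paper are constant-free.} An ABox is a finite set of ground atoms over the signature of $\T\cup\pol$. Constants are positive integers, and $[n]=\{1,\dots,n\}$. An ABox $\A$ is \emph{safe} if $\T\cup\pol\cup\A$ is consistent. Censors are applied only to ABoxes consistent with $\T$. For such an ABox, $\clg(\A)$ and $\clq(\A)$ are the sets of ground atoms and of Boolean conjunctive queries (CQs) entailed by $\T\cup\A$.

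We use the following standard properties of $\dlliter$~\cite{CDLLR07}. The certain answers to every CQ are FO-definable over the ABox. An ABox inconsistent with $\T$ has an inconsistent subset with at most two atoms. A Boolean CQ with $k$ atoms that is entailed by a consistent ABox is entailed by at most $k$ of its atoms. Consistency, and entailment for fixed $k$, are decidable in polynomial time. Finally, an ABox that maps homomorphically to a safe ABox is safe.

We consider four classes of functions that map a finite relational structure to relations on its universe. The universe of an ABox is the set of its constants.
\begin{itemize}
\item $\INV$: the function commutes with every permutation of the constants.
\item $\FO$: its output is defined by constant-free FO formulas.
\item $\FOo$: the formulas may also use the order of the constants.
\item $\ACz$: on structures with universe contained in $[n]$, it is computed by unbounded fan-in circuits of constant depth and size polynomial in $n$. There is one input bit for each possible element and each possible atom. No uniformity is required.
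\end{itemize}
Thus $\FO\subseteq\INV$ and $\FO\subseteq\FOo\subseteq\ACz$. We freely compose such functions with FO interpretations, including those whose elements are tuples carrying a tag from a fixed finite set. See~\cite{Libk04} for background on finite model theory.

\section{Faithful optimal IB censors}\label{sec:faithful}

\begin{definition}
An \emph{IB censor} for $\T$ and $\pol$~\cite{CLRS20} assigns to each ABox $\A$ a set $\cens(\A)\subseteq\clq(\A)$, in such a way that $\cens(\A)=\cens(\A')$ for some safe ABox $\A'$. A censor $\cens'$ \emph{dominates} $\cens$ if $\cens(\A)\subseteq\cens'(\A)$ for all $\A$. An IB censor is \emph{optimal} if no other IB censor dominates it, and \emph{faithful} if $\cens(\A)=\clq(\A)$ for all safe $\A$.
\end{definition}

A \emph{repair} of $\A$ is an inclusion-maximal safe subset of $\clg(\A)$. By maximality, a repair contains its own ground consequences. A \emph{repair function} $\rho$ chooses a repair of every ABox. Theorem~2 of~\cite{CLRS20} identifies optimal IB censors with repair functions, arguing on the way that they are faithful. We do not rely on that argument. We take faithfulness as an explicit hypothesis, and under it the identification has a short proof.

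\begin{proposition}\label{prop:repair}
The faithful optimal IB censors are exactly the functions $\cens_\rho(\A)=\clq(\rho(\A))$, where $\rho$ is a repair function.
\end{proposition}
\begin{proof}
The only repair of a safe ABox $\A$ is $\clg(\A)$. Hence $\cens_\rho$ is faithful, and it is an IB censor, with $\A'=\rho(\A)$.

Let $\cens$ be any faithful IB censor, and let $\A'$ be a safe ABox with $\cens(\A')=\cens(\A)$. Then $\clq(\A')=\cens(\A)\subseteq\clq(\A)$. So $\A'$ is a safe subset of $\clg(\A)$, and it extends to a repair of $\A$. Therefore some $\cens_\rho$ dominates $\cens$, and equals it if $\cens$ is optimal.

Finally, an IB censor that dominates $\cens_\rho$ is faithful, and so is dominated by some $\cens_{\rho'}$. Then $\rho(\A)\subseteq\rho'(\A)$ for all $\A$, and $\rho=\rho'$ by maximality. Thus $\cens_\rho$ is optimal.
\end{proof}

For each of our four classes $\mathsf K$, we say that $\cens_\rho$ \emph{is in} $\mathsf K$ if $\rho$ is. This agrees with the usual notions for query answering. Indeed, $\rho(\A)$ consists of the censored answers to the queries $A(x)$ and $R(x,y)$, and the censored answers to any CQ are FO-definable from $\rho(\A)$. So $\cens_\rho$ is in $\FO$ iff every CQ is FO-rewritable under it, and similarly for $\FOo$ and $\ACz$. Membership in $\INV$ means that the censor never decides on the basis of the names of individuals.

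\begin{example}
Let $\T=\emptyset$. For the denial $A(x)\land B(x)\rightarrow\bot$, hiding $B(c)$ whenever $A(c)$ holds gives a faithful optimal censor in $\FO$. For $R(x,y)\land R(y,x)\rightarrow\bot$, hiding $R(a,b)$ whenever $R(b,a)$ holds and $b\le a$ gives one in $\FOo$. In the latter case there is none in $\INV$, as the ABox $\{R(a,b),R(b,a)\}$ shows. \qed
\end{example}

\section{Optimal IB censors vs.\ symmetry breaking}\label{sec:symmetry}

A \emph{linear forest} is a disjoint union of directed paths, with isolated vertices allowed. A labelling of the edges of a digraph \emph{breaks symmetry} if no directed walk of five edges carries a single label.

The following auxiliary lemma is the only source of our lower bounds on symmetry breaking. Its proof combines the random restriction method~\cite{FuSS84,Ajta89,BeIP98}, in Razborov's counting form~\cite{Beam94}, with a Ramsey argument of the kind used for distributed algorithms~\cite{Lini92,NaSt95}.

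\begin{lemma}\label{lem:sb}
Fix $c$, $d$ and a finite set of labels. For all sufficiently large $n$, no circuit of depth $d$ and size $n^c$ computes a symmetry-breaking labelling of every linear forest on $[n]$.
\end{lemma}
\begin{proof}
Consider linear forests on a set $U$. The \emph{record} of a vertex $v$ consists of $v$, its predecessor and its successor, where the last two may be ``none''. A \emph{decision tree} queries vertices and receives their records. A \emph{term} is a set of records that are all true in some linear forest on $U$.

\begin{claim}
For all integers $t,c\ge1$ there are $t'$ and $\varepsilon>0$ such that the following holds when $m=|U|$ is large. Given at most $m^c$ functions $f$, each a disjunction of decision trees of depth $t$, there are $U'\subseteq U$ with $|U'|\ge m^\varepsilon$ and a linear forest $G$ on $U\setminus U'$ such that each function $\Gamma\mapsto f(G\cup\Gamma)$, on linear forests $\Gamma$ on $U'$, has a decision tree of depth $t'$.
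\end{claim}

\noindent\emph{Proof of the claim.}
Write each $f$ as a disjunction of terms with at most $t$ records. Such a term mentions at most $w=3t$ vertices. A \emph{restriction} consists of a set $U'$ of \emph{free} vertices, a partition of $U\setminus U'$ into blocks of size $w$, and a linear forest on each block. Let $G$ be the union of these forests. If $\kappa$ is the number of linear forests on $[w]$ and $b=(m-\ell)/w$, then the number of restrictions with $\ell$ free vertices is
\[
r_\ell=\frac{m!\,\kappa^b}{\ell!\,(w!)^b\,b!}.
\]
Choose $\ell\equiv m \pmod w$ with $m^{1/(2w)}\le\ell<m^{1/(2w)}+w$. For fixed $k$ we have $r_{\ell-kw}/r_\ell\le(\kappa\ell^w/b)^k=O(m^{-k/2})$.

A term is \emph{live} if it is true in $G\cup\Gamma$ for some $\Gamma$. Its \emph{residue} is the set of free vertices it mentions. It is \emph{settled} if it is live and its residue is empty. Let $\F$ be an ordered family of terms with at most $t$ records. If no term of $\F$ is settled, its \emph{greedy sequence} $\tau_1,\tau_2,\dots$ is formed by repeatedly taking the first live term whose residue is disjoint from the previous residues. The restriction is \emph{$k$-bad} for $\F$ if no term is settled and this sequence has length at least $k$.

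Given a $k$-bad restriction, extend the residues of $\tau_1,\dots,\tau_k$ to disjoint sets $B_1,\dots,B_k$ of $w$ free vertices. Make each $B_i$ a new block, carrying the subgraph induced on $B_i$ by a forest witnessing that $\tau_i$ is live. This settles $\tau_i$. The original restriction can be recovered as follows. Suppose that $B_1,\dots,B_{i-1}$ have been freed again. Every term that is now settled was originally live, with residue inside $B_i\cup\dots\cup B_k$. So $\tau_i$ is the first settled term, and $B_i$ is one of the at most $w$ blocks that it mentions. Hence there are at most $w^kr_{\ell-kw}$ bad restrictions, a fraction $O(m^{-k/2})$ of the total.

For a term $\gamma$, let $\F_{f,\gamma}$ consist of the sets $\tau\setminus\gamma$, where $\tau$ is a term of $f$ and $\tau\cup\gamma$ is a term. Put $q_0=0$, $k_i=2(c+3q_i+1)$ and $q_{i+1}=q_i+3wk_i$. There are $O(m^{3q_i})$ terms $\gamma$ with at most $q_i$ records. By a union bound, some restriction is not $k_i$-bad for $\F_{f,\gamma}$ for any $f$, any $i\le t$ and any $|\gamma|\le q_i$. Fix such a restriction.

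The tree for $f$ works in rounds $i=0,\dots,t$. Let $\gamma$ be the set of records seen so far, so that $|\gamma|\le q_i$. If $\F_{f,\gamma}$ has a settled term, the tree accepts, which is correct. Otherwise it queries all vertices in the residues of the greedy sequence, and then their neighbours. This takes at most $3wk_i$ queries. After round $t$ it rejects.

Suppose that a term $\tau$ of $f$ is true in $G\cup\Gamma$. In a round that does not accept, $\tau\setminus\gamma$ is live, so its residue meets a residue of the greedy sequence. Hence one of its records is obtained in that round. After $t$ such rounds $\tau\setminus\gamma$ is empty, and thus settled. So the tree accepts, and the claim holds with $t'=q_{t+1}$.

\medskip
Now take a circuit as in the statement, written with OR and NOT gates. Input bits have trees of depth one, and negation preserves the depth of trees. Apply the claim to one level of OR gates after another. At each step the number of gates is polynomial in the number of free vertices. We obtain a constant $t$, a set $U$ of size $n^{\Omega(1)}$ and a linear forest $G$ on $[n]\setminus U$ such that, on inputs $G\cup\Gamma$, the label of each possible edge is computed by a tree of depth $t$.

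Let $\nu=5t+10$. For a $\nu$-subset $X$ of $U$, let $\Gamma_X$ be the increasing path through $X$, with the rest of $U$ isolated. By Ramsey's theorem, for large $n$ there is $H\subseteq U$ of size $(t+2)\nu$ such that all $\Gamma_X$ with $X\subseteq H$ receive the same sequence of labels $\lambda_1,\dots,\lambda_{\nu-1}$. Let $X$ consist of every $(t+2)$-th element of $H$, and let $3t+4\le i\le 3t+7$.

The tree for the $i$-th edge of $\Gamma_X$ makes at most $t$ queries. So there are three consecutive unqueried vertices before this edge. There are also two consecutive unqueried vertices after it, with an unqueried $h\in H$ between them. Remove from $X$ the middle one of the three, and add $h$. No queried record changes, and the edge moves to position $i-1$. Hence $\lambda_{i-1}=\lambda_i$. The four values of $i$ give five consecutive equal labels, a contradiction.
\end{proof}

For short denials, the need to break symmetry can be read off two atoms. A ground atom $\beta$ is a \emph{strict consequence} of $\alpha$ if $\T\cup\{\alpha\}\models\beta$ and $\T\cup\{\beta\}\not\models\alpha$.

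\begin{definition}
An \emph{obstruction} is a set $\{R(a,b),R(b,c)\}$, with $a\ne b$ and $b\ne c$, such that:
$(i)$ it is consistent with $\T$ but not safe;
$(ii)$ each of its atoms is safe on its own;
$(iii)$ replacing either atom by any of its strict consequences gives a safe set.
It is \emph{open} if $a\ne c$.
\end{definition}

\begin{theorem}\label{thm:dichotomy}
Let $\T$ be a $\dlliter$ TBox, and let $\pol$ be a constant-free policy whose denials have at most two atoms.
\begin{enumerate}
\item There is a faithful optimal censor in $\FO$ iff there is one in $\INV$ iff there is no obstruction.
\item There is a faithful optimal censor in $\FOo$ iff there is one in $\ACz$ iff there is no open obstruction.
\end{enumerate}
Both conditions are decidable in polynomial time.
\end{theorem}
\begin{proof}
Every unsafe set has an unsafe subset with at most two atoms.

Suppose that there is an obstruction with role $R$. If it is open, let $\A$ be a linear forest or a directed triangle of $R$-edges. Otherwise let $\A$ be the obstruction itself. Two adjacent edges of $\A$ form a copy of the obstruction, and two disjoint edges map homomorphically onto one edge. So $\A$ is consistent with $\T$. Let $\B$ be a repair of $\A$. It contains no two adjacent edges. If an edge $e$ is not in $\B$, then $\{e,\beta\}$ is unsafe for some $\beta\in\B$, and $\beta$ follows from a single edge $e'$. Then $\{e,e'\}$ is unsafe, so $e'$ is adjacent to $e$. By $(iii)$, $\beta$ entails $e'$, and thus $e'\in\B$.

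It follows that on a cycle $\B$ is not invariant under rotation, which excludes $\INV$. On a linear forest, labelling the edges by membership in $\B$ breaks symmetry. By Lemma~\ref{lem:sb}, an open obstruction therefore excludes $\ACz$.

Suppose now that there is no obstruction. Divide the atoms into \emph{kinds}: atoms $A(a)$ for each concept $A$, loops $R(a,a)$ for each role $R$, and atoms $R(a,b)$ with $a\ne b$ for each role $R$. Order the kinds by non-decreasing number of ground consequences. Strict consequences of an atom then belong to earlier kinds. Start from $\B=\emptyset$ and go through the kinds. At each step add simultaneously all atoms $\alpha\in\clg(\A)$ of the current kind for which $\B\cup\{\alpha\}$ is safe. Each step is FO-definable, because the safety of a pair depends only on its predicates and on the equalities among its constants. The result is maximal provided that it is safe.

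Assume that $\alpha$ and $\alpha'$ are added in the same step and $\{\alpha,\alpha'\}$ is unsafe. This pair does not map homomorphically onto $\alpha$. So it has the form $\{R(a,b),R(b,c)\}$ with $a\ne b$ and $b\ne c$, and it satisfies $(i)$ and $(ii)$. Since $(iii)$ fails, one of the two atoms, say $\alpha$, has a strict consequence $\beta$ such that $\{\beta,\alpha'\}$ is unsafe. As $\alpha$ passed its test, $\beta$ passed its own at an earlier step. But then $\alpha'$ failed its test, a contradiction.

If there is merely no open obstruction, split each kind $R(a,b)$ into the cases $a<b$ and $a>b$. Then $R(a,b)$ and $R(b,a)$ are never added in the same step, and the same argument gives a repair function in $\FOo$.

Finally, up to renaming there are two candidate obstructions per role, and each is checked by polynomially many polynomial-time tests.
\end{proof}

\begin{example}
Over the empty TBox, denial~\eqref{eq:path} has an open obstruction. So no faithful optimal censor answers $\supplies(x,y)$ in $\ACz$. If we add the axioms $\exists\supplies\sqsubseteq\Supplier$ and $\Supplier\sqsubseteq\exists\supplies$, all obstructions disappear. A faithful optimal censor in $\FO$ then discloses all suppliers, and discloses $\supplies(a,b)$ when $b$ is not a supplier. \qed
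\end{example}

\section{Search problems under optimal IB censors}\label{sec:universal}

In this section we show that longer denials can express arbitrary first-order search problems. The TBox is empty throughout. We start from a restricted form of search problem.

\begin{definition}
A \emph{colouring problem} $Q$ consists of a finite relational signature $\sigma$ with positive arities, a finite set $\C$ of at least two further unary predicates, called colours, and finitely many constraints
\[
\forall y.\ \phi_j(y)\rightarrow\phi_{j,1}(y)\lor\dots\lor\phi_{j,k_j}(y)\qquad(k_j\ge0).
\]
Here $\phi_j$ and $\phi_{j,i}$ are constant-free CQs over $\sigma\cup\C$ with no free variable other than $y$. A \emph{solution} for a finite $\sigma$-structure gives each element exactly one colour so that all constraints hold. A \emph{solver} maps every finite $\sigma$-structure to a solution.
\end{definition}

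A colouring problem may have no solver, whereas a policy always has a faithful optimal censor. We bridge this gap in two steps, passing through stable sets under collective attacks, a notion from abstract argumentation~\cite{Dung95,NiPa06}.

\begin{definition}
An \emph{attack rule} has the form $\phi\att X(y)$, where $\phi$ is a conjunction of constant-free atoms and $X$ is unary. The variable $y$ need not occur in $\phi$. Given a finite set of such rules, a set $E$ of ground atoms \emph{attacks} $X(v)$ if, for some rule $\phi\att X(y)$, an assignment with $y\mapsto v$ maps $\phi$ into $E$. A subset $E$ of a finite set $D$ of ground atoms is \emph{stable} if $E=\{\alpha\in D\mid E\text{ does not attack }\alpha\}$.
\end{definition}

Given $Q$, take new unary predicates $V$, $S$, and $Z_j$ for each constraint. For a CQ $\phi$, let $\phi^V$ be the conjunction of its atoms, of $V(y)$, and of $V(x)$ for every variable $x$ of $\phi$. The set $\Pi_Q$ consists of the following rules, for all $i,j$ and all distinct colours $C,C'$, where $z$ is a fresh variable:
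\begin{align}
S(z)\land C(y)&\att C'(y),\tag{A1}\\
\textstyle\bigwedge_{C\in\C}C(y)&\att V(y),\tag{A2}\\
\phi_{j,i}^V&\att Z_j(y),\tag{A3}\\
Z_j(y)\land\phi_j^V&\att S(z),\tag{A4}\\
V(y)\land C(y')\land C'(y')&\att S(z).\tag{A5}
\end{align}
The predicate $S$ is a switch. When it is on, colours have to be chosen and the constraints have to be met. When it is off, all colours are kept, much as in the saturation technique of logic programming~\cite{EiGo95}. The off position is needed because the data may fail to offer all colours at some element. The rules make it unavailable when nothing is missing.

For a $\sigma$-structure $\str$, let $D_\str$ consist of the atoms of $\str$ and of all atoms $X(v)$, where $v$ is an element of $\str$ and $X$ is a colour, $V$, $S$ or some $Z_j$. Conversely, for a finite set $D$ of atoms, let $\str_D$ be the $\sigma$-structure that $D$ induces on $\{v\mid V(v)\in D\}$.

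\begin{lemma}\label{lem:stable}
The following hold for $\Pi_Q$.
\begin{enumerate}
\item The colour atoms of any stable subset of $D_\str$ form a solution for $\str$.
\item Fixed FO formulas define a stable subset of every $D$ from $D$ and any solution for $\str_D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\str$ be non-empty and let $E$ be stable. The $\sigma$-atoms are never attacked, so they are in $E$. Either all $S$-atoms are attacked or none is. If all are, then (A1) has no match, all colour atoms are in $E$, and (A2) attacks all $V$-atoms. Then (A4) and (A5) have no match, a contradiction.

So all $S$-atoms are in $E$. By (A1), each element has at most one colour in $E$. It has at least one, since otherwise none of its colours would be attacked. Hence all $V$-atoms are in $E$. If $\phi_j(v)$ holds, then $Z_j(v)\notin E$, because (A4) has no match. So $Z_j(v)$ is attacked through (A3), and some $\phi_{j,i}(v)$ holds.

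(2) We keep all $\sigma$-atoms of $D$ and select some of its colour atoms. We then keep the unattacked $V$-atoms, $Z_j$-atoms and $S$-atoms of $D$, in this order. The attacks on each of these groups depend only on the earlier groups. So the result is stable provided that the selected colour atoms are exactly those of $D$ that are not attacked through (A1).

Suppose first that $D$ contains an $S$-atom, and contains all colours at every element of $\str_D$. Select the given solution on $\str_D$. At every other element that has a colour in $D$, select its first colour in a fixed order of $\C$. Rules (A2) and (A5) have no match. Rule (A4) has none either: if $\phi_j^V$ matches with $y\mapsto v$, then so does some $\phi_{j,i}^V$, and $Z_j(v)$ is attacked. Hence the $S$-atoms are kept, and (A1) attacks exactly the unselected colour atoms of $D$.

Otherwise, select all colour atoms of $D$. Suppose that (A1) attacks one of them. Then an $S$-atom is kept and some element has two colours. As we are not in the first case, some element $v$ of $\str_D$ lacks a colour, and so $V(v)$ is kept. But then (A5) attacks all $S$-atoms, a contradiction.

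The case distinction and all steps are first-order.
\end{proof}

The second step turns attacks into denials. A denial, unlike an attack, does not say which of its atoms is to be removed. We therefore represent each attacking atom by a pattern in which every role occurs twice. Take a role $N$, and roles $X_1,\dots,X_\ell$ for each $\ell$-ary predicate $X$ among those of $\sigma$ and $\Pi_Q$. Put
\[
X^*(y_1,\dots,y_\ell)=\exists a,b,c.\ N(a,b)\land N(b,c)\land\bigwedge_{i=1}^{\ell}\bigl(X_i(y_i,a)\land X_i(y_i,c)\bigr).
\]
Let $\phi^*$ be obtained from $\phi$ by starring every atom. For each rule $\phi\att X(y)$ of $\Pi_Q$, the policy $\pol_Q$ contains the denial obtained from
\[
\phi^*\land X_1(y,w)\rightarrow\bot ,
\]
with $w$ fresh, by quantifying all variables universally. For an ABox $\B$, let $\B^*$ be the set of atoms $X(\vec v)$ such that $X^*(\vec v)$ holds in $\B$. By construction,
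\begin{equation}\label{eq:safe}
\B\text{ is safe iff it contains no atom }X_1(v,w)\text{ such that }\B^*\text{ attacks }X(v).
\end{equation}

Let $\Gamma$ be a linear forest or a directed triangle. The ABox $\A(D,\Gamma)$ contains a \emph{gadget} for each atom $\alpha=X(v_1,\dots,v_\ell)$ of $D$. The gadget has a fresh constant $a_\alpha$ for each vertex $a$ of $\Gamma$, the atom $N(a_\alpha,b_\alpha)$ for each edge $(a,b)$, and all atoms $X_i(v_i,a_\alpha)$. Given $\B\subseteq\A(D,\Gamma)$, each gadget induces a labelling of $\Gamma$. The label of $(a,b)$ tells which of the $\ell+1$ atoms $N(a_\alpha,b_\alpha),X_1(v_1,a_\alpha),\dots,X_\ell(v_\ell,a_\alpha)$ belong to $\B$.

\begin{lemma}\label{lem:gadget}
The following hold for $\pol_Q$.
\begin{enumerate}
\item Fixed FO formulas define a repair of every ABox $\A$ from $\A$ and any stable subset of $\A^*$.
\item If $\B$ is a repair of $\A(D,\Gamma)$ and no gadget induces a symmetry-breaking labelling, then $\B^*$ is a stable subset of $D$.
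\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $E$ be a stable subset of $\A^*$. Obtain $\B$ from $\A$ by deleting all atoms $X_1(v,w)$ such that $E$ attacks $X(v)$. Only unary atoms are attacked, so this removes from $\A^*$ exactly the attacked atoms. Hence $\B^*=E$. By~\eqref{eq:safe}, $\B$ is safe and no deleted atom can be put back.

(2) Every match of a starred atom lies in a single gadget, so $\B^*\subseteq D$. By~\eqref{eq:safe}, $\B^*$ attacks none of its own atoms. Suppose that some $\alpha=X(\vec v)\in D\setminus\B^*$ is not attacked. Its gadget has a walk $a_0,\dots,a_5$ whose five edges have the same label. This label does not contain all $\ell+1$ atoms, since otherwise $a_0,a_1,a_2$ would witness $\alpha\in\B^*$. Let $\beta$ be an atom that is missing at the middle edge $(a_2,a_3)$.

If $\beta=N(a_2,a_3)$, then a match of $X^*$ that uses $\beta$ also uses $N(a_1,a_2)$ or $N(a_3,a_4)$. If $\beta=X_i(v_i,a_2)$, then it also uses $X_i(v_i,a_0)$ or $X_i(v_i,a_4)$. In both cases these atoms differ from $\beta$ and are missing from $\B$. Hence $(\B\cup\{\beta\})^*=\B^*$. Since $\alpha$ is not attacked, \eqref{eq:safe} shows that $\B\cup\{\beta\}$ is safe. This contradicts the maximality of $\B$.
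\end{proof}

We can now relate censors and solvers in all four classes.

\begin{theorem}\label{thm:simulation}
Let $Q$ be a colouring problem, and let $\mathsf K$ be one of $\INV$, $\FO$, $\FOo$ and $\ACz$. Over the empty TBox, $\pol_Q$ has a faithful optimal censor in $\mathsf K$ iff $Q$ has a solver in $\mathsf K$.
\end{theorem}
\begin{proof}
($\Leftarrow$) Given $\A$, compute $D=\A^*$, apply the solver to $\str_D$, and use Lemmas~\ref{lem:stable}(2) and~\ref{lem:gadget}(1). All steps except the solver are first-order.

($\Rightarrow$) Let $\rho\in\mathsf K$ be a repair function. Call $\Gamma$ \emph{good} for $\str$ if, in $\B=\rho(\A(D_\str,\Gamma))$, no gadget induces a symmetry-breaking labelling. By Lemmas~\ref{lem:gadget}(2) and~\ref{lem:stable}(1), the colour atoms of $\B^*$ then form a solution for $\str$. For fixed $\Gamma$, the ABox $\A(D_\str,\Gamma)$ is FO-interpretable in $\str$. It remains to find good graphs.

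\emph{Cases $\INV$ and $\FO$.} Let $\Gamma$ be the triangle. Rotating the gadgets is an automorphism of the ABox, so it preserves $\B$. All induced labellings are constant, and $\Gamma$ is good for every $\str$.

\emph{Case $\FOo$.} Let $k$ bound the quantifier rank of the formulas defining $\rho$, and let $\Gamma$ be a path with $2^{k+5}$ vertices. Order the ABox by listing first the elements of $\str$, and then the gadgets in lexicographic order, each along its path. This order is FO-definable from that of $\str$. In a finite linear order with successor, any two consecutive pairs at distance at least $2^{k+2}$ from both ends are equivalent in the $k$-round Ehrenfeucht--Fra\"iss\'e game~\cite{Libk04}. All fresh constants of a gadget are related in the same way to the other constants, also by the order. So Duplicator's strategy extends to the whole ABox by the identity. The five middle edges of each gadget thus have the same label, and $\Gamma$ is good for every $\str$.

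\emph{Case $\ACz$.} Here the good graph may depend on $\str$. Consider the structures with universe contained in $[n]$, and let $\mathcal G$ initially be the set of all linear forests on $[n]$. As long as $\mathcal G\neq\emptyset$ and there is some $\str$ for which at least half of $\mathcal G$ is not good, choose such an $\str$ and remove these forests. This takes at most $n^2+1$ steps.

Suppose that $\mathcal G$ becomes empty. Given $\Gamma$, we can run $\rho$ on $\A(D_\str,\Gamma)$ for all chosen $\str$ in parallel, and output the first induced labelling that breaks symmetry. This is a circuit whose constant depth and polynomial size bound depend only on $\rho$ and $Q$. By Lemma~\ref{lem:sb}, it does not exist for large $n$.

So for large $n$ we end with a non-empty $\mathcal G$, more than half of which is good for each $\str$. There are $2^{n^{O(1)}}$ structures. By a union bound over independent samples from $\mathcal G$, some list of $n^{O(1)}$ forests contains a good one for every $\str$. The solver tries all of them in parallel and uses the first good one. For small $n$ it uses the circuit for a larger $n$.
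\end{proof}

\begin{example}
Let $Q$ have two colours, one of them $C$, and constraints expressing
\[
C(y)\leftrightarrow \mathsf{Ax}(y)\lor\exists x,x'.\,C(x)\land C(x')\land\mathsf{Rule}(x,x',y).
\]
The least fixpoint is a solver in $\INV$. On acyclic inputs the solution is unique, and it evaluates monotone Boolean circuits. Hence $\pol_Q$ has a faithful optimal censor in $\INV$, but none in $\ACz$. So the first equivalence of Theorem~\ref{thm:dichotomy}(1) fails for longer denials. Moreover, the triangle gadgets show that answering $C^*(y)$ is PTIME-hard under every faithful optimal censor in $\INV$. \qed
\end{example}

In the presence of an order, colouring problems are fully general. A \emph{first-order search problem} is an FO sentence $\psi$ over disjoint relational signatures $\sigma$ (the input) and $\tau$ (the output). A \emph{solver} for $\psi$ expands every non-empty finite $\sigma$-structure to a model of $\psi$.

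\begin{theorem}\label{thm:universal}
From a first-order search problem $\psi$ one can compute a policy $\pol_\psi$ with the following property. For $\mathsf K\in\{\FOo,\ACz\}$, the policy $\pol_\psi$ has a faithful optimal censor in $\mathsf K$ over the empty TBox iff $\psi$ has a solver in $\mathsf K$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:simulation}, it suffices to build a colouring problem that has a solver in $\mathsf K$ iff $\psi$ does. Write $\psi$ with $\neg,\land,\exists$ and variables among $x_1,\dots,x_k$, where $k\ge1$ bounds the arities in $\tau$. The input signature consists of $\sigma$, a unary predicate $U$ and a $(k+1)$-ary predicate $H$. Let $h(g,\vec u)$ abbreviate $H(g,\vec u)\land\bigwedge_iU(u_i)$, read as ``$g$ names $\vec u$''. A structure is \emph{regular} if every tuple in $U^k$ has a name and no element names two tuples.

A colour consists of a \emph{mode} in $\{0,1,2\}$ and a set of \emph{marks}. The marks are $M_1,\dots,M_k$, a mark $O_Y$ for each $Y\in\tau$, and a mark $W_\theta$ for each subformula $\theta$ of $\psi$. Modes, marks and negated marks are disjunctions of colours. Hence every implication between unions of CQs over them and the input predicates, with at most one free variable, can be written as a set of constraints. We require that all elements have the same mode, and impose the following conditions according to that mode.

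\emph{Mode 1.} Each $M_i$ meets $U$, and no tuple in $M_1\times\dots\times M_k$ has a name.

\emph{Mode 2.} Some element names tuples $\vec u$ and $\vec u'$ such that $M_1(u_i)\land\neg M_1(u'_i)$ for some $i$.

\emph{Mode 0.} Each $\ell$-ary $Y\in\tau$ is regarded as an abbreviation for the CQ
\[
Y(u_1,\dots,u_\ell)=\exists g,u_{\ell+1},\dots,u_k.\ h(g,\vec u)\land O_Y(g).
\]
For all $g$ we require
\begin{align*}
W_\theta(g)&\leftrightarrow\exists\vec u.\ h(g,\vec u)\land\theta(\vec u)\qquad\text{for atomic }\theta,\\
W_{\neg\theta}(g)&\leftrightarrow\neg W_\theta(g),\\
W_{\theta\land\theta'}(g)&\leftrightarrow W_\theta(g)\land W_{\theta'}(g),\\
W_{\exists x_i\theta}(g)&\leftrightarrow\exists\vec u,u',g'.\ h(g,\vec u)\land h(g',\vec u[i\mapsto u'])\land W_\theta(g'),
\end{align*}
where an equality atom is expressed by identifying two variables. We also require $W_\psi(g)$ for every name $g$.

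On a non-empty regular structure, modes 1 and 2 are impossible. In mode 0, induction on $\theta$ shows that a name of $\vec u$ has mark $W_\theta$ iff $\theta(\vec u)$ holds in the structure induced on $U$, expanded by the relations $Y$.

Suppose that the colouring problem has a solver. Given $\str$, let $U$ be its universe and add one name for each $k$-tuple. The result is regular, so the relations $Y$ given by the solver satisfy $\psi$.

Conversely, suppose that $\psi$ has a solver. If some tuple in $U^k$ has no name, take the least such $\vec u$ and use mode 1 with $M_i=\{u_i\}$. Otherwise, if some element names two tuples, take the least such pair and the first position $i$ at which they differ, and use mode 2 with $M_1=\{u_i\}$. In the remaining case use mode 0. If $U\neq\emptyset$, solve $\psi$ on $U$, and give mark $O_Y$ to the names of the tuples that begin with a tuple of $Y$. The marks $W_\theta$ are then determined by the displayed equivalences.

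Both translations are first-order with order, so they preserve $\mathsf K$.
\end{proof}

\section{Recognizing rewritable policies}\label{sec:undecidable}

We first treat all four classes at once, using the word problem for semigroups. An instance consists of equations $u_1=v_1,\dots,u_p=v_p$ and a goal $u_0=v_0$, all between non-empty words over a finite alphabet. We assume that $p\ge1$ and that the list of equations is closed under exchanging sides. The instance is \emph{derivable} if $u_0$ can be turned into $v_0$ by repeatedly replacing a factor $u_j$ by $v_j$, with $j\geq 1$. It is \emph{finitely refutable} if some assignment of the letters in a finite semigroup satisfies the equations but not the goal. Gurevich~\cite{Gure66} proved that no decidable set contains all derivable instances and no finitely refutable one (see also~\cite{GuLe84}).

The solver below uses definable sets to mark a step at which a derivation fails in the given structure. Wolter and Zakharyaschev~\cite{WoZa08} used a similar idea for unification in modal logics.

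\begin{theorem}\label{thm:inseparable}
Over the empty TBox, there is no algorithm that accepts every policy with a faithful optimal censor in $\FO$, and rejects every policy with no faithful optimal censor in $\INV\cup\ACz$. In particular, for each of $\FO$, $\FOo$, $\ACz$ and $\INV$, it is undecidable whether a policy has a faithful optimal censor in that class.
\end{theorem}
\begin{proof}
Given an instance of the word problem, we define a colouring problem $Q$. Its signature has a binary predicate for each letter, and unary predicates $\mathsf{In}$ and $\mathsf{Out}$. Its colours are the sets of marks among $F_j,G_j$, for $1\le j\le p$. For a word $w$, let $\langle X,w,Y\rangle$ state that some $w$-labelled walk leads from an element of $X$ to an element of $Y$. The constraints are
\begin{gather}
\neg\langle F_j,v_j,G_j\rangle\qquad(1\le j\le p),\label{eq:no}\\
\langle\mathsf{In},u_0,\mathsf{Out}\rangle\rightarrow\langle\mathsf{In},v_0,\mathsf{Out}\rangle\lor\bigvee_{j=1}^p\langle F_j,u_j,G_j\rangle.\label{eq:yes}
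\end{gather}

Suppose that the instance has a derivation $u_0=w_0,w_1,\dots,w_t=v_0$. Call a word $w$ \emph{realized} in a structure if $\langle\mathsf{In},w,\mathsf{Out}\rangle$ holds. If $u_0$ is not realized or $v_0$ is, use no marks. Otherwise take the first $i$ such that $w_i$ is realized and $w_{i+1}$ is not. This step of the derivation has the form $w_i=s\,u_j\,s'$ and $w_{i+1}=s\,v_j\,s'$. Give mark $F_j$ to the ends of the $s$-walks from $\mathsf{In}$, give mark $G_j$ to the starts of the $s'$-walks to $\mathsf{Out}$, and use no other marks. Then~\eqref{eq:yes} holds because $w_i$ is realized, and~\eqref{eq:no} holds because $w_{i+1}$ is not. The derivation is fixed, so this solver is in $\FO$. By Theorem~\ref{thm:simulation}, $\pol_Q$ has a faithful optimal censor in $\FO$.

Suppose instead that a homomorphism $\eta$ into a finite semigroup refutes the instance. Adjoin an identity $1$ to the semigroup. On the resulting monoid, draw an $a$-edge from $m$ to $m\cdot\eta(a)$ for every element $m$ and letter $a$. Let $\mathsf{In}=\{1\}$ and $\mathsf{Out}=\{\eta(u_0)\}$. Then $u_0$ is realized and $v_0$ is not. For $j\ge1$, the $u_j$-walks and the $v_j$-walks connect the same pairs. So~\eqref{eq:no} and~\eqref{eq:yes} cannot both hold, and $Q$ has no solver at all. By Theorem~\ref{thm:simulation}, $\pol_Q$ has no faithful optimal censor in $\INV$ or in $\ACz$.

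Since $\pol_Q$ is computable from the instance, Gurevich's theorem gives the result.
\end{proof}

For rewritings that use the order, we can determine the degree of undecidability.

\begin{theorem}\label{thm:sigma}
Deciding whether a $\dlliter$ TBox and a policy have a faithful optimal censor in $\FOo$ is $\Sigma^0_2$-complete. The same problem for $\ACz$ is $\Sigma^0_2$-hard. Both lower bounds hold for the empty TBox.
\end{theorem}
\begin{proof}
There is a faithful optimal censor in $\FOo$ iff there exist formulas that, for all ABoxes consistent with the TBox, define a repair. For given formulas and a given ABox this is decidable, which gives the upper bound.

The set of Turing machines that halt on only finitely many inputs is $\Sigma^0_2$-complete~\cite{Soar87}. Given a machine $M$, the usual encoding from Trakhtenbrot's theorem~\cite{Libk04} yields an FO sentence $\chi_M$ whose finite models correspond, up to isomorphism, one-to-one to the halting computations of $M$. Each model carries a linear order $\prec$, which indexes time steps and tape cells, and has the least size that accommodates the input and the computation. Add a unary input predicate $I$ and a unary output predicate $Y$. Let $\psi_M$ say that, if $\chi_M$ holds, then for all $x$
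\[
Y(x)\ \leftrightarrow\ \bigl(I(x)\oplus\text{``$x$ has an immediate $\prec$-predecessor in $Y$''}\bigr),
\]
where $\oplus$ is exclusive or. On models of $\chi_M$, this forces $Y$ to record the parities of the initial segments of $I$.

If $M$ halts on finitely many inputs, the finite models of $\chi_M$ have bounded size, and $\psi_M$ has a solver in $\FO$. Otherwise there are arbitrarily large models. A solver in $\ACz$ would then give constant-depth, polynomial-size circuits for parity on infinitely many lengths, which is impossible~\cite{FuSS84,Hast86}. By Theorem~\ref{thm:universal}, $M\mapsto\pol_{\psi_M}$ is a reduction to both problems.
\end{proof}

\begin{corollary}
Over the empty TBox, neither the set of policies with a faithful optimal censor in $\FOo$ nor its complement is recursively enumerable. For the policies in this set, no computable function of the policy bounds the size of the smallest formulas defining such a censor.
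\end{corollary}
\begin{proof}
The first statement follows from $\Sigma^0_2$-hardness. A computable bound would leave finitely many candidate definitions for each policy. We could then enumerate the complement by searching for a counterexample to each candidate.
\end{proof}

\section{Conclusions}

We have studied when a faithful IB censor can be both optimal and rewritable. For $\dlliter$ and constant-free denials with at most two atoms, a polynomial-time test answers the question, and the proof supplies the rewriting. For arbitrary denials the question is undecidable, even without a TBox. Approximations such as the one in~\cite{CLRS20} are therefore unavoidable in two senses for a system that enforces faithful indistinguishability by rewriting. Some policies have no optimal rewriting, and no procedure can tell in general which ones do.

Some questions remain open. The denials in our reduction are long and not connected. We do not know whether the problem is decidable for connected denials, or for denials with three atoms. Also, our lower bounds for arbitrary faithful optimal censors exclude constant depth only. It would be interesting to know whether some fixed policy makes all such censors as hard as parity.

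\end{document}
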